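# Persuading a Wishful Thinker on Many Issues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender designs one signal about $N$ independent copies of a finite decision problem. The receiver privately knows his preferences and chooses his belief by weighing anticipated payoffs against a Kullback–Leibler cost. Under two nondegeneracy conditions, and for any fixed degree of wishfulness, we characterize the outcomes the sender can reach as $N$ grows. Her problem becomes one of screening: she offers exponentially unlikely scenarios, whose improbability acts as a price, and her advice has to be worth following only within those scenarios. If her payoff does not depend on the state, signals whose total information vanishes are asymptotically optimal. She can also correlate actions with states in any way that preserves the full-information frequency of each action.

## 1 Introduction

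Advice seldom concerns a single decision. A broker rates many assets, and a firm pitches many projects. The person who acts on such advice would like each decision to turn out well, so he would also like the advice to be good. If his beliefs respond to his wishes, this second desire can be exploited.

Augias and Barreto (2020) study persuasion of a wishful thinker on one binary issue. Their receiver forms beliefs as in Caplin and Leahy (2019) and privately knows his preferences. They relate the action his bias favors to his payoffs. They also find that uncertainty about this action can turn the optimal policy from upper censorship into lower censorship when the bias is strong. When the bias is weak, their model is close to the Bayesian one.

This paper asks what the sender can achieve when the same receiver faces many independent issues. We allow any finite sets of states and actions, any bounded payoff for the sender, and a continuum of types. Against a Bayesian, linking the issues is useless. Against a wishful thinker it changes the constraints of the problem, however weak his bias is.

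The main result, Theorem 1, characterizes the attainable outcomes as the number $N$ of issues grows. It requires two nondegeneracy conditions, which hold in the model of Augias and Barreto. The sender chooses how her recommendations really relate to the states. She also chooses a menu of *scenarios*, which are rare events in which the same recommendations are good advice. Believing a scenario of probability $e^{-Np}$ costs the receiver an amount proportional to $Np$, so $p$ works as a price. Each type must prefer his own scenario to those of other types and to reality. He evaluates these alternatives as a rationally inattentive agent would, although the model contains no attention cost.

Three consequences follow in the limit.

1. A sender with state-independent payoffs needs to disclose almost nothing. She reaches her optimal value while the Bayesian posterior on the entire vector of states merges with the prior.
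2. The same sender gains nothing from eliciting the receiver's type.
3. Any sender can keep each action as frequent as under full information and assign the actions to states as she pleases.

For example, a receiver who acts exactly like a Bayesian on a single issue can be led to decide wrongly on all but $O(\log N)$ of $N$ issues, in expectation. In the linear model of Augias and Barreto, we also show that linking strictly improves on their optimal policy when motives are uncertain and the bias is strong.

The proof has two parts. Necessity follows from averaging the receiver's chosen beliefs over issues, and holds exactly for every $N$. For sufficiency, we first make the incentive constraints strict. We then attach each scenario to state sequences that the sender can divert at negligible cost.

**Related literature.** We use the framework of Kamenica and Gentzkow (2011), extended to non-Bayesian updating by de Clippel and Zhang (2022). The equivalence between a wishful thinker and a Bayesian with exponentiated payoffs is due to Caplin and Leahy (2019). Robson, Samuelson and Steiner (2023) use large deviations to connect wishful thinking and rational inattention to stochastic growth, in problems without a sender. Anunrojwong, Iyer and Lingenbrink (2022) study persuasion of risk-conscious receivers in a single problem.

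The idea of linking independent problems comes from Jackson and Sonnenschein (2007). The closest paper in method is Le Treust and Tomala (2019), who persuade a Bayesian about many issues over a noisy channel. Like them, we use a randomly drawn issue for the upper bound and typical sequences for the construction. In their model linking relaxes a capacity constraint, and the value never exceeds the unconstrained one-issue value. Here communication is unrestricted, incentives come from atypical events, and the one-issue value can be exceeded.

Our limit problem combines two known ingredients. Its screening constraints resemble those for selling information in Bergemann, Bonatti and Smolin (2018), although no money changes hands. Its obedience constraint is that of a receiver who can buy more information at an entropy cost, as in Matysková and Montes (2023). Finally, with Bayesian receivers a single signal is as good as a menu in the linear binary-action model (Kolotilin, Mylovanov, Zapechelnyuk and Li, 2017), but not with more actions (Candogan and Strack, 2023). Our asymptotic equivalence allows any finite number of actions.

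## 2 Model

### 2.1 Setting

**Actions, states and material payoffs.** A sender (she) and a receiver (he) face $N$ issues. The states $\omega_1,\dots,\omega_N$ are drawn independently from a full-support prior $\mu_0$ on a finite set $\Omega$. The receiver takes one action $a_i$ per issue from a finite set $A$. His private type $t$ is the same on all issues. It is independent of the states and has law $F$ on a Polish space $T$. The payoffs of the receiver and the sender are, respectively,
$$\sum_{i=1}^N u(a_i,\omega_i,t)\qquad\text{and}\qquad \frac1N\sum_{i=1}^N v(a_i,\omega_i,t),$$
where $u$ and $v$ are Borel and $v$ is bounded.

Bold letters denote sequences of length $N$, and $\|\cdot\|$ is the $\ell^1$ norm. The marginals of $R\in\Delta(A\times\Omega)$ are $R^A$ and $R^\Omega$. We write $h\cdot R$ for the expectation of a function $h$ under $R$.

**Information and sender's beliefs.** The sender commits to an information structure $\sigma:\Omega^N\to\Delta(S)$, with $S$ Polish. Signal $s$ has Bayesian posterior $\mu_s\in\Delta(\Omega^N)$. A sequence of structures indexed by $N$ is *asymptotically uninformative* if
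$$\mathbb E\,\|\mu_s-\mu_0^{\otimes N}\|\to0 .$$
This condition concerns the joint belief about all the issues. We let $\Pi(\mu_0)$ be the set of distributions on $\Delta(\Omega)$ with mean $\mu_0$.

**Receiver's beliefs and behavior.** At posterior $\mu$, the receiver solves
$$\max_{\mathbf a\in A^N}\ \max_{\eta\in\Delta(\Omega^N)}\ \mathbb E_\eta\sum_i u(a_i,\omega_i,t)-\frac1\rho C(\eta,\mu).$$
Here $C(\eta,\mu)=\sum\eta\ln(\eta/\mu)$, and $\rho>0$ is his wishfulness. Put $w_t=\rho\,u(\cdot,\cdot,t)$. Only $w_t$ matters, so privately known wishfulness is also covered.

The Gibbs variational formula (Dupuis and Ellis, 1997, Proposition 1.4.2) says that, for a real function $h$ on a finite set,
$$\max_\eta\ \{\mathbb E_\eta h-C(\eta,\mu)\}=\ln\mathbb E_\mu e^h,\tag{1}$$
and that the unique maximizer is $\eta\propto\mu e^h$. The receiver's actions therefore attain
$$\Psi^N_t(\mu)=\max_{\mathbf a}\ \ln\mathbb E_\mu\exp\sum_i w_t(a_i,\omega_i),\tag{2}$$
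which is $\rho$ times his psychological payoff. We abbreviate $\Psi^1_t$ to $\Psi_t$.

**Information design problem.** A *best reply* is a Borel map $(t,s)\mapsto\mathbf a^t(s)$ attaining (2) at $\mu_s$. Any randomization can be included in the signal. A structure and a best reply determine an *outcome*
$$Q_t(a,\omega)=\frac1N\sum_i\Pr\big(a_i^t(s)=a,\ \omega_i=\omega\big),\qquad t\in T.$$
The sender's value $V_N$ is the supremum of $\int v(\cdot,\cdot,t)\cdot Q_t\,dF(t)$ over these outcomes.

### 2.2 Discussion of the assumptions

We hold $\rho$ fixed as $N$ grows. If the sender treats the issues independently, the expectation in (2) factorizes and the receiver behaves on each issue as in the one-issue model. The best such policy yields $V_1$. Any further gain comes from linking. It relies on the receiver choosing one joint belief, and on the sender committing to very small probabilities.

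The sufficiency part of our result uses two conditions.

**(A1)** For each $t$, if an action attains $\Psi_t(\mu)$ at some $\mu\in\Delta(\Omega)$, then it is the only maximizer at some $\mu'$ with $\operatorname{supp}\mu'\subseteq\operatorname{supp}\mu$.

**(A2)** No $\Psi_t$ is constant on $\Delta(\Omega)$, and no difference $\Psi_t-\Psi_{t'}$ with $t\ne t'$ is constant.

The first excludes ties that information cannot break. The second excludes trivial or duplicate types.

The *linear model* of Augias and Barreto has $A=\Omega=\{0,1\}$, types $t=(\gamma,\theta)\in\{0,1\}\times(0,1)$, and
$$u(a,\omega,t)=a(\omega-\theta)+\gamma\theta(1-\omega).$$
It satisfies both conditions for every $\rho$. Condition (A1) holds because $a=\omega$ is strictly optimal in state $\omega$. For (A2), $\Psi_t$ is nonconstant near state 1 because $w_t(1,1)>w_t(1,0)$. If $\Psi_t-\Psi_{t'}$ is constant, comparing the affine pieces of $e^{\Psi_t}$ and $e^{\Psi_{t'}}$ near each state shows that $w_t-w_{t'}$ is constant. Since $w_t(0,1)=0$ for all types, $t=t'$.

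## 3 Optimal persuasion on many issues

### 3.1 Behavioral implications of linking

We begin with an example in which the effect can be computed directly.

**Example.** Take the known type $(\gamma,\theta)=(1,1/2)$ of the linear model and a uniform prior. The receiver earns $1/2$ for each action that matches its state. On one issue he picks the likelier state, whatever $\rho$ is, so he is right at least half the time.

Let $c=1-e^{-\rho/2}$ and $\varepsilon=\ln(N/c)/(cN)$, with $N$ large enough that $\varepsilon\le1/2$. With probability $1/N$, the sender reports all states truthfully. Otherwise, she reports each state falsely with probability $1-\varepsilon$, independently across issues.

By (2), the receiver maximizes the posterior expectation of $(1-c)^{\#\text{errors}}$. Following the report yields at least $1/N$. Any other choice yields at most
$$\frac{1-c}{N}+(1-\varepsilon c)^N<\frac{1-c}{N}+\frac cN=\frac1N .$$
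So he follows it, and his expected number of correct decisions is at most $1+\ln(N/c)/c$. With $\rho=2\ln2$ and $N=1000$, this is less than 17.

The receiver sees an adviser who almost always lies, and prefers to believe that this time she has not. To determine how far this logic goes, we need the value of his alternatives. For $\beta\in\Delta(A)$ and $\mu\in\Delta(\Omega)$, define
$$g_t(\beta,\omega)=\ln\sum_a\beta(a)e^{w_t(a,\omega)},\qquad J_t(\mu)=\max_\beta\sum_\omega\mu(\omega)g_t(\beta,\omega).$$
The function $J_t$ is the value of a rationally inattentive agent who has payoff $w_t$ and pays for mutual information at unit price (Matějka and McKay, 2015).

For a finite message set $M$, a law $R\in\Delta(M\times\Omega)$ and a rule $\beta:M\to\Delta(A)$, put
$$G_t(R,\beta)=\sum_{m,\omega}R(m,\omega)\,g_t(\beta(m),\omega),\qquad J_t(R)=\max_\beta G_t(R,\beta).$$
Thus $J_t(R)$ is the average of $J_t(R(\cdot|m))$ over messages. Both versions of $J_t$ are convex, being maxima of linear functions.

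**Lemma 1.**

*(i) For all $\mu,\eta\in\Delta(\Omega^N)$, with $\eta_i$ the marginals of $\eta$,*
$$\Psi_t^N(\mu)\ge\sum_iJ_t(\eta_i)-C(\eta,\mu).$$

*(ii) For $R\in\Delta(A\times\Omega)$ we have $J_t(R)\ge w_t\cdot R$. Equality holds if and only if*
$$\sum_\omega R(\omega|a)\,e^{w_t(b,\omega)-w_t(a,\omega)}\le1\quad\text{for all $b$ and all $a$ with }R^A(a)>0.\tag{3}$$

*Proof.* See Appendix A.

Inattention appears for the following reason. Suppose the receiver accepts a given frequency of each state. He can still vary his actions across issues and imagine that they happen to line up with the states. The cost of that belief, per issue, is asymptotically the mutual information between actions and states.

### 3.2 Restating the sender's problem

**Definition.** A *scenario mechanism* consists of the following objects, all Borel in their arguments and in $t$:

- a policy $\pi\in\Pi(\mu_0)$;
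- recommendation rules $\chi_t:\Delta(\Omega)\to\Delta(A)$;
- scenarios $R_t\in\Delta(A\times\Omega)$ and prices $p_t\in\mathbb R$.

Its outcome is $Q_t(a,\omega)=\int\chi_t(a|\mu)\mu(\omega)\,d\pi(\mu)$. Writing $U_t=w_t\cdot R_t-p_t$, we require for all $t,t'$ that
$$R_t^A=Q_t^A,\tag{M}$$
$$p_t\ge C(R_t^\Omega,\mu_0),\tag{P}$$
$$U_t\ge J_t(R_{t'})-p_{t'},\tag{IC}$$
$$U_t\ge\int J_t\,d\pi.\tag{IR}$$
Let $V_\infty$ be the supremum of the sender's payoff over the outcomes of scenario mechanisms.

The pair $(\pi,\chi_t)$ describes reality, while $R_t$ describes what type $t$ believes. By (M), the two agree on the frequency of each recommendation, which he observes. By (P), a scenario cannot be more likely than the state frequencies it requires. Condition (IC) says that he prefers following the advice in his own scenario to any use of any scenario. For $t'=t$ it reduces to (3). Condition (IR) says that he also prefers this to accepting reality.

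The rules $\chi_t$ need not select good actions. Apart from (M), reality is restricted by just one inequality per type, which limits how much could be learned from it.

### 3.3 Main result

**Theorem 1 (Attainable outcomes).** *Fix any $\rho>0$.*

*(i) For every $N$, the outcome of any information structure and best reply is the outcome of a scenario mechanism. Hence $V_N\le V_\infty$.*

*(ii) Assume (A1) and (A2), and let $Q$ be the outcome of a scenario mechanism. There are structures $\sigma_N$, each with finitely many signals, whose outcomes $Q^N$ satisfy*
$$\int\|Q_t^N-Q_t\|\,dF(t)\to0$$
*under every choice of best replies. If $\pi=\delta_{\mu_0}$, the structures can be taken asymptotically uninformative.*

*In particular, $V_N\to V_\infty$ under (A1) and (A2).*

*Proof.* See Appendix B.

In the construction, the sender almost always generates recommendations according to $(\pi,\chi)$. With probability about $e^{-Np_k}$, recommendations and states instead follow scenario $R_k$, where $k$ ranges over a fine finite set of types. These events have no direct effect on her limit payoff. But they dominate the exponential expectation in (2), so they determine the receiver's behavior.

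**Corollary 1 (Persuasion without information).** *Assume (A1) and (A2), and let $v$ be independent of $\omega$.*

*(i) Restricting to $\pi=\delta_{\mu_0}$ does not change $V_\infty$. Some asymptotically uninformative sequence of structures has payoffs converging to $V_\infty$.*

*(ii) Suppose the sender may offer a Borel menu $(\sigma_t)$ of structures in which each type's own structure maximizes his expected psychological payoff $\mathbb E\,\Psi^N_t(\mu_s)$. Her payoff is still at most $V_\infty$, for every $N$.*

Under the structures in (i), the receiver's actions become independent of the states. In the limit, his material payoff per issue is no higher than that of an uninformed Bayesian.

A sender who cares about the state can go further. Let $a_t^*(\omega)$ be the action of type $t$ when he knows the state.

**Corollary 2 (Control of the correlation).** *Assume (A1) and (A2). Let $(Q_t)$ be any Borel family such that $Q_t^\Omega=\mu_0$ and $Q_t^A$ is the law of $a_t^*(\omega)$ under $\mu_0$. Then $Q$ is attainable in the sense of Theorem 1(ii).*

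*Proofs.* See Appendix C.

The set of outcomes in Corollary 2 does not depend on $\rho$. The limits $N\to\infty$ and $\rho\to0$ therefore need not commute. With a known type, we can say exactly what remains as the bias vanishes.

In that case, convexity gives $J(Q)\le\int J\,d\pi$, with equality when $\pi$ is the distribution of $Q(\cdot|a)$. So $V_\infty$ is the value of a finite-dimensional convex program:
$$\max_{Q,R}\ v\cdot Q\quad\text{s.t.}\quad Q^\Omega=\mu_0,\quad R^A=Q^A,\quad R\text{ satisfies (3)},\quad w\cdot R-C(R^\Omega,\mu_0)\ge J(Q).\tag{4}$$
Let $B(Q)=\sum_a\max_b\sum_\omega Q(a,\omega)u(b,\omega)$ be the payoff a Bayesian could extract from the recommendations in $Q$.

**Proposition 1 (Vanishing wishfulness).** *Let the type be known. Suppose the Bayesian decision problem satisfies the analogue of (A1), and that at least two actions are each optimal at some belief. Then (A1) and (A2) hold for small $\rho$, and*
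$$\lim_{\rho\to0}\lim_{N\to\infty}V_N=\max\big\{v\cdot Q:\ Q^\Omega=R^\Omega=\mu_0,\ Q^A=R^A,\ u\cdot R=B(R)\ge B(Q)\big\}.$$

*Proof.* See Appendix D.

Bayesian persuasion is this program with the extra constraint $Q=R$. If $v$ is independent of the state, that constraint costs nothing. The sender then approaches her Bayesian persuasion value while disclosing almost nothing. If $v$ depends on the state, she may do much better. In the example, a sender who wants mismatches obtains 1 instead of $1/2$.

### 3.4 Implications for the linear model

Now let $v=a$, and identify a belief with the probability of state 1. By Corollary 1, asymptotically uninformative structures do at least as well, in the limit, as any censorship policy applied issue by issue. The next result gives two strict comparisons.

**Proposition 2.** *Consider the linear model with $v=a$.*

*(i) Let $\Pr(\gamma=1)>0$, and let $\theta$ be independent of $\gamma$, with a density bounded above and away from zero. For each prior, $V_\infty>V_1$ once $\rho$ is large enough.*

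*(ii) Let the type $(\gamma,\theta)$ be known, let $\rho>0$, and suppose*
$$\mu_0\le\min\left\{\frac{e^{\rho\theta}-1}{e^\rho-1},\ \frac1{1+e^{\rho(1-\theta)/2}}\right\}.$$
*Then $V_\infty$ strictly exceeds the Bayesian value $\mu_0/\theta$. If $\gamma=1$ and $\theta>1/2$, then $V_1<\mu_0/\theta<V_\infty$.*

*Proof.* See Appendix E.

Part (i) covers the regime in which Augias and Barreto obtain lower censorship. Part (ii) shows that the direction of the receiver's motive no longer decides whether his bias helps the sender. When $\gamma=1$ and $\theta>1/2$, the bias favors the action she dislikes. He is harder to persuade than a Bayesian on one issue, and a completely silent sender gets nothing. On many issues he is easier to persuade than a Bayesian, and vanishing information suffices.

# Mathematical Appendix

## A Proof for Lemma 1

(i) Let $\beta_i$ attain $J_t(\eta_i)$. The best action sequence does at least as well in (2) as independent draws $a_i\sim\beta_i$ placed inside the expectation. Together with (1), this gives
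$$\Psi^N_t(\mu)\ \ge\ \ln\mathbb E_\mu\exp\sum_ig_t(\beta_i,\omega_i)\ \ge\ \sum_iJ_t(\eta_i)-C(\eta,\mu).\tag{5}$$

(ii) The rule $\beta(a)=\delta_a$ yields $G_t(R,\beta)=w_t\cdot R$. Since $G_t(R,\cdot)$ is concave, this rule is optimal exactly when moving any $\beta(a)$ toward any $\delta_b$ has nonpositive derivative. That is condition (3), the optimality condition of Caplin, Dean and Leahy (2019). ∎

## B Proof of Theorem 1

### B.1 Necessity

Fix a structure and a best reply. Let $\eta^t_s$ be the belief that type $t$ chooses with $\mathbf a^t(s)$. Draw $s$ from its true law, and independently draw $i$ uniformly from $\{1,\dots,N\}$. Write $\mu_{s,i}$ and $\eta^t_{s,i}$ for the $i$th marginals.

Let $\pi$ be the law of $\mu_{s,i}$, so that $\pi\in\Pi(\mu_0)$. Using one regular conditional law of $(s,i)$ given $\mu_{s,i}$, set
$$\chi_t(a|\mu)=\Pr\big(a^t_i(s)=a\mid\mu_{s,i}=\mu\big).$$
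Then $(\pi,\chi)$ generates the given outcome. Define
$$R_t(a,\omega)=\mathbb E\big[\mathbf 1\{a_i^t(s)=a\}\,\eta^t_{s,i}(\omega)\big],\qquad p_t=\frac1N\,\mathbb E\,C(\eta^t_s,\mu_s).$$
The price is finite because $\eta_s^t/\mu_s$ is bounded for each $t$. Condition (M) is immediate, and (1) gives $NU_t=\mathbb E\,\Psi^N_t(\mu_s)$.

For (P), let $\bar\eta=\mathbb E\,\eta^t_s$. Joint convexity of $C$, subadditivity of entropy, and convexity again give
$$Np_t\ \ge\ C(\bar\eta,\mu_0^{\otimes N})\ \ge\ \sum_jC(\bar\eta_j,\mu_0)\ \ge\ N\,C(R_t^\Omega,\mu_0).$$

Lemma 1(i) with $\eta=\mu=\mu_s$ gives (IR). With $\mu=\mu_s$ and $\eta=\eta_s^{t'}$, it gives
$$\frac1N\,\mathbb E\,\Psi^N_t(\mu_s)\ \ge\ \mathbb E\,J_t(\eta^{t'}_{s,i})-p_{t'}\ \ge\ J_t(R_{t'})-p_{t'}.\tag{6}$$
The last step is Jensen's inequality conditional on $a_i^{t'}(s)$. This proves (IC). ∎

### B.2 Preliminaries for sufficiency

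Assume (A1) and (A2) for the rest of Appendix B.

**Lemma 2.** *If $G_t(R,\beta)=J_t(R)=w_t\cdot R$, then $\beta(a)=\delta_a$ whenever $R^A(a)>0$.*

*Proof.* Let $r=R(\cdot|a)$. Both $\delta_a$ and $\beta(a)$ attain $J_t(r)$. Strict concavity of the logarithm implies
$$\sum_b\beta(b|a)e^{w_t(b,\omega)}=e^{w_t(a,\omega)}\qquad\text{for }\omega\in\operatorname{supp}r.$$
By (3), action $a$ attains $\Psi_t(\mu)$ at $\mu\propto re^{-w_t(a,\cdot)}$. By (A1), it is the unique maximizer at some $\mu'$ supported in $\operatorname{supp}r$. Integrating the display against $\mu'$ forces $\beta(a)=\delta_a$. ∎

Call a mechanism *strict* if (IR) is strict for every $t$ and (IC) is strict whenever $t'\neq t$.

**Lemma 3.** *There is a strict mechanism with $\pi=\delta_{\mu_0}$.*

*Proof.* Let $\nu$ be the Dirichlet law with parameters $(\mu_0(\omega))_\omega$. It has mean $\mu_0$ and a positive density on the simplex. Apply Section B.1 with $N=1$ to the policy $\nu$, breaking ties in a fixed order. Keep the resulting $(R_t,p_t)$, but take $\pi=\delta_{\mu_0}$ and $\chi_t=R_t^A$. Conditions (M) and (P) hold.

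By (6), the slack in (IC) is at least
$$\int\big[\Psi_t(\mu)-J_t(\eta^{t'}_\mu)+C(\eta^{t'}_\mu,\mu)\big]\,d\nu(\mu).\tag{7}$$
Since $J_t(\mu_0)\le\int J_t\,d\nu$, the slack in (IR) is at least (7) for a fictitious type $t'$ with $w_{t'}=0$. That type has $\eta_\mu^{t'}=\mu$ and $\Psi_{t'}=0$.

The integrand in (7) is nonnegative. Suppose the integral is zero. Then both inequalities in (5), with $\eta=\eta_\mu^{t'}$, are equalities for almost every $\mu$.

Almost every $\mu$ has full support and gives type $t$ a unique best action. Indeed, (A1) rules out duplicates of an optimal action, so ties lie in finitely many hyperplanes. At such $\mu$, the first equality in (5) forces $\beta_1=\delta_{a^t(\mu)}$. The second then forces $\eta_\mu^{t'}=\eta_\mu^t$.

It follows that $w_t(a^t(\mu),\cdot)-w_{t'}(a^{t'}(\mu),\cdot)$ is constant on $\Omega$, with value $\Psi_t(\mu)-\Psi_{t'}(\mu)$. The continuous function $\Psi_t-\Psi_{t'}$ thus takes finitely many values on a dense subset of the simplex. It is therefore constant, contradicting (A2). ∎

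Two mechanisms can be mixed. We average their policies, scenarios and prices, and weight their recommendation rules by each policy's share of the mixture at $\mu$. The outcome is then the average outcome. By convexity of $J_t$ and $C$, each slack is at least the average slack.

Mixing with Lemma 3 therefore approximates any mechanism by strict ones, and preserves the property $\pi=\delta_{\mu_0}$.

### B.3 Sufficiency

Fix a strict mechanism and $\varepsilon>0$. We construct structures for which
$$\limsup_N\int\|Q_t^N-Q_t\|\,dF\le3\varepsilon$$
uniformly over best replies, and which are asymptotically uninformative if $\pi=\delta_{\mu_0}$. A diagonal argument over $\varepsilon$ and the strict approximations then proves part (ii).

**Step 1: a finite menu.** By Lusin's theorem, there is a compact $K\subseteq T$ with $F(K)\ge1-\varepsilon$ on which $t\mapsto(w_t,Q_t,R_t,p_t)$ is continuous. For $t,k\in K$ and $\beta:A\to\Delta(A)$, define
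$$L(t,k,\beta)=U_t-G_t(R_k,\beta)+p_k,$$
$$d(t,k,\beta)=\|Q_k-Q_t\|+2\sum_aR_k^A(a)\big(1-\beta(a|a)\big).$$
Both functions are continuous on a compact set, and $L\ge0$ by (IC). If $L=0$, strictness gives $k=t$, and Lemma 2 then gives $d=0$. The slack in (IR) is also continuous and positive on $K$. Hence there is $\delta>0$ such that, throughout $K$,
$$L\le2\delta\ \Longrightarrow\ d\le\varepsilon,\qquad\text{and}\qquad\int J_t\,d\pi\le U_t-3\delta.\tag{8}$$
By compactness, there is a finite $D\subseteq K$ such that every $t\in K$ has some $k\in D$ with
$$w_t\cdot R_k-p_k\ge U_t-\delta.\tag{9}$$

**Step 2: messages on one issue.** A message is a list $m=(m^k)_{k\in D}\in A^D$ of recommendations. Reality, indexed by $0\notin D$, is the law
$$r_0(m,\omega)=\int\mu(\omega)\prod_{k\in D}\chi_k(m^k|\mu)\,d\pi(\mu).$$
Let $\alpha$ be its message marginal, and let $M=\operatorname{supp}\alpha$. For $k\in D$, set
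$$r_k(m,\omega)=\alpha(m)\,R_k(\omega|m^k).$$
The pair $(m^k,\omega)$ has law $Q_k$ under $r_0$. By (M), $r_k$ is well defined and gives this pair the law $R_k$.

For $\beta:M\to\Delta(A)$, let $\beta^k(a)=\mathbb E_\alpha[\beta(m)\mid m^k=a]$, chosen arbitrarily if $R_k^A(a)=0$. The definition of $J_t$ and the concavity of $g_t(\cdot,\omega)$ give, respectively,
$$G_t(r_0,\beta)\le\int J_t\,d\pi,\qquad G_t(r_k,\beta)\le G_t(R_k,\beta^k).\tag{10}$$

**Step 3: the information structure.** Given $(\mathbf m,\boldsymbol\omega)\in M^N\times\Omega^N$, let $n(m)$ and $n(m,\omega)$ count occurrences. Call $\mathbf m$ *regular* if $|n(m)-N\alpha(m)|\le N^{2/3}$ for all $m$. For $k\in D\cup\{0\}$, let $Z_k$ be the set of pairs with $\mathbf m$ regular and
$$|n(m,\omega)-n(m)\,r_k(\omega|m)|\le N^{2/3}\qquad\text{for all }m,\omega.$$
On $Z_k$, the empirical law is within $O(N^{-1/3})$ of $r_k$. By Chebyshev's inequality, regular sequences have $\alpha^{\otimes N}$-probability tending to one. Likewise $r_k^{\otimes N}(Z_k\mid\mathbf m)\to1$, uniformly over regular $\mathbf m$.

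Put $c_0=1-1/N$ and $c_k=e^{-N(p_k+\delta)}$ for $k\in D$. Define the measure
$$P=\sum_{k\in D\cup\{0\}}c_k\,\mathbf 1_{Z_k}\,r_k^{\otimes N}.$$
We check that its state marginal is at most $\mu_0^{\otimes N}$ for large $N$.

The term $k=0$ contributes at most $(1-1/N)\mu_0^{\otimes N}(\boldsymbol\omega)$. A term $k\in D$ contributes only if the empirical law of $\boldsymbol\omega$ is supported in $\operatorname{supp}R_k^\Omega$ and is within $O(N^{-1/3})$ of $R_k^\Omega$. Its contribution is then at most
$$c_k\,(R_k^\Omega)^{\otimes N}(\boldsymbol\omega)=c_k\,e^{NC(R_k^\Omega,\mu_0)+o(N)}\mu_0^{\otimes N}(\boldsymbol\omega)\le e^{-N\delta+o(N)}\mu_0^{\otimes N}(\boldsymbol\omega),$$
by (P). These finitely many factors eventually sum to less than $1/N$, as required.

We can therefore let $\sigma_N$ send $\mathbf m$ with probability $P(\mathbf m,\boldsymbol\omega)/\mu_0^{\otimes N}(\boldsymbol\omega)$, and one extra signal with the remaining probability.

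The joint law of signal and states dominates $c_0\mathbf 1_{Z_0}r_0^{\otimes N}$. It is thus within $o(1)$ of $r_0^{\otimes N}$ in norm. If $\pi=\delta_{\mu_0}$, then $r_0=\alpha\otimes\mu_0$, so the joint law is within $o(1)$ of the product of its own marginals. This last distance equals $\mathbb E\|\mu_s-\mu_0^{\otimes N}\|$, so the structures are asymptotically uninformative.

**Step 4: best replies.** Fix $t\in K$ and a regular signal $\mathbf m$. All the $r_k$ have message marginal $\alpha$. By (2), the receiver therefore maximizes $Y(\mathbf a)=\sum_kc_kY_k(\mathbf a)$, where
$$Y_k(\mathbf a)=\mathbb E_{r_k^{\otimes N}}\Big[\mathbf 1_{Z_k}\exp\sum_iw_t(a_i,\omega_i)\ \Big|\ \mathbf m\Big].$$
Given $\beta:M\to\Delta(A)$, draw the actions $a_i\sim\beta(m_i)$ independently. Averaging over these draws replaces $w_t(a_i,\omega_i)$ by $g_t(\beta(m_i),\omega_i)$. Hence
$$\mathbb E_\beta\,Y_k(\mathbf a)=\exp\big(NG_t(r_k,\beta)+o(N)\big).\tag{11}$$
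The error is uniform in $t\in K$, $\beta$ and regular $\mathbf m$, because $|g_t|\le\max|w_t|$ is bounded on $K$.

Taking $k$ from (9) and $\beta(m)=\delta_{m^k}$ gives
$$\max Y\ge\exp\big(N(U_t-2\delta)+o(N)\big).\tag{12}$$

Now let $\mathbf a$ be any maximizer. Let $\hat\beta(a|m)$ be the frequency of action $a$ among the issues with message $m$. All action sequences with these frequencies have the same value of $Y_k$, since they differ by a permutation that fixes $\mathbf m$.

A sample of size $n$ from a law on $A$ whose probabilities are multiples of $1/n$ has exactly that empirical law with probability at least $(n+1)^{-|A|}$ (Cover and Thomas, 2006, Theorem 11.1.4). So independent draws from $\hat\beta$ reproduce the frequencies $\hat\beta$ with probability at least $(N+1)^{-|M||A|}$. By (11),
$$Y_k(\mathbf a)\le\exp\big(NG_t(r_k,\hat\beta)+o(N)\big)\qquad\text{for every }k.$$

By (8) and (10), the term $k=0$ is at most $\exp(N(U_t-3\delta)+o(N))$, which is negligible relative to (12). Some $k\in D$ must therefore satisfy
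$$G_t(r_k,\hat\beta)-p_k-\delta\ge U_t-2\delta-o(1).$$
By (10), $L(t,k,\hat\beta^k)\le\delta+o(1)$. For large $N$, (8) then gives $d(t,k,\hat\beta^k)\le\varepsilon$.

**Step 5: the outcome.** By Step 3, we may compute the outcome under $r_0^{\otimes N}$ and ignore irregular signals, at a cost of $o(1)$. Conditional on a regular $\mathbf m$, the expected frequency of $(a,\omega)$ is
$$\sum_mr_0(m,\omega)\hat\beta(a|m)+o(1).$$
Replacing $\hat\beta(m)$ by $\delta_{m^k}$ turns this sum into $Q_k(a,\omega)$. The replacement changes it in norm by at most
$$2\sum_m\alpha(m)\big(1-\hat\beta(m^k|m)\big)=2\sum_aR^A_k(a)\big(1-\hat\beta^k(a|a)\big).$$
The conditional frequencies are thus within $d(t,k,\hat\beta^k)+o(1)\le\varepsilon+o(1)$ of $Q_t$. This holds uniformly over $t\in K$, regular signals and best replies. Types outside $K$ contribute at most $2\varepsilon$ to the integral, which gives the required bound. ∎

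## C Proofs for Corollaries 1 and 2

**Corollary 1.** (i) In any mechanism, replace $\pi$ by $\delta_{\mu_0}$ and $\chi_t$ by $R_t^A$. This preserves the sender's payoff, (M), (P) and (IC). It relaxes (IR), by convexity of $J_t$. Apply Theorem 1(ii) along a maximizing sequence of mechanisms and diagonalize.

(ii) Define $(R_t,p_t)$ as in Section B.1, using type $t$'s own structure $\sigma_t$. The same argument gives (P) and $U_t\ge J_t(\mu_0)$. Since $t$ prefers $\sigma_t$ to $\sigma_{t'}$, inequality (6) applied to $\sigma_{t'}$ gives (IC). With $\pi=\delta_{\mu_0}$ and $\chi_t=R_t^A$, we obtain a scenario mechanism with the same payoff as the menu. ∎

**Corollary 2.** Let $\pi$ be full disclosure and $\chi_t(a|\delta_\omega)=Q_t(a|\omega)$. Let $R_t$ be the law of $(a_t^*(\omega),\omega)$ under $\mu_0$, and let $p_t=0$. Then (M) and (P) hold, and $U_t=\mathbb E_{\mu_0}\max_aw_t(a,\omega)$. Conditions (IC) and (IR) follow from $g_t(\beta,\omega)\le\max_aw_t(a,\omega)$. ∎

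## D Proof for Proposition 1

As $\rho\to0$, we have $(e^{\rho u}-1)/\rho\to u$ and $J/\rho\to B$ uniformly.

**The conditions.** On each face of the simplex, each action is either uniquely Bayes-optimal somewhere or Bayes-optimal nowhere. Both properties survive small changes in payoffs, the second by compactness. So (A1) holds for small $\rho$. Two distinct actions are then uniquely optimal on open sets. Hence $e^\Psi$ has two distinct affine pieces, and (A2) holds. By Theorem 1, the inner limit is the value of (4).

**Upper bound.** Feasible pairs in (4) satisfy $C(R^\Omega,\mu_0)\le w\cdot R-J(Q)=O(\rho)$. They also satisfy $w\cdot R=J(R)\ge J(Q)$. Every limit point as $\rho\to0$ is therefore feasible for the stated program.

**Lower bound.** Let $R^\circ$ be the outcome of a Bayesian's best reply to the policy $\nu$ of Lemma 3. It uses every action that is Bayes-optimal somewhere, and each recommendation is strictly optimal. Let $Q^\circ=(R^\circ)^A\otimes\mu_0$. Since at least two actions are used, $u\cdot R^\circ>B(Q^\circ)$.

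Mix any feasible pair of the stated program with a small positive weight of $(Q^\circ,R^\circ)$. In the resulting pair $(Q,R)$, every recommendation of $R$ is strictly Bayes-optimal, and $u\cdot R>B(Q)$. A first-order expansion shows that (3) and $w\cdot R>J(Q)$ hold for small $\rho$. Since $R^\Omega=\mu_0$, the pair is feasible in (4). Letting the weight vanish completes the proof. ∎

## E Proof for Proposition 2

**Part (i).** Let $\kappa_t=w_t(1,1)-w_t(0,0)=\rho(1-\theta-\gamma\theta)$. Let $T_+=\{t:\kappa_t>0\}$, with complement $T_-=\{\gamma=1,\ \theta\ge1/2\}$. Put $V^*=F(T_+)+\mu_0F(T_-)$, which does not depend on $\rho$.

We first bound $V_\infty$ from below. Let $q_t$ maximize $\kappa_tq-C(q,\mu_0)$ over $[\mu_0,1]$. Set
$$R_t(1,1)=q_t,\qquad R_t(0,0)=1-q_t,\qquad p_t=C(q_t,\mu_0),$$
with $\pi=\delta_{\mu_0}$ and $\chi_t=R^A_t$. Each scenario reveals the state, so $J_t(R_{t'})=w_t(0,0)+\kappa_tq_{t'}$, and (IC) holds. The option $q=\mu_0$ gives the full-information payoff, so (IR) holds.

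On $T_-$ we have $q_t=\mu_0$. On $T_+$ we have $1-q_t\le e^{-\kappa_t}/\mu_0$. Since the density is bounded,
$$V_\infty\ge V^*-O(1/\rho).$$

Next, the payoff of any one-issue policy equals
$$V^*+\Pr(a=1,\omega=0,T_-)-\Pr(a=0,\omega=1,T_-)-\Pr(a=0,T_+).$$
For large $\rho$, a type $(1,\theta)$ with $\theta\ge1/4$ chooses $a=1$ only if
$$\frac\mu{1-\mu}\ge\frac{e^{\rho\theta}-1}{e^{\rho(1-\theta)}-1}\ge\tfrac12e^{\rho(2\theta-1)}.$$
The first probability is therefore $O(1/\rho)$, uniformly over policies.

Let $\bar\mu=(1+\mu_0)/2$. By Markov's inequality, $\mu\le\bar\mu$ with probability at least $1-\mu_0/\bar\mu>0$. For large $\rho$, there are two cases.

- If $\mu\le\rho^{-1/2}$, all types $(1,\theta)$ with $\frac12-\frac{\ln\rho}{8\rho}<\theta<\frac12$ choose $a=0$. Conditional on $\mu$, the third probability is at least a positive constant times $(\ln\rho)/\rho$.
- If $\rho^{-1/2}<\mu\le\bar\mu$, all types $(1,\theta)$ with $\theta>3/4$ choose $a=0$. Conditional on $\mu$, the second probability is at least a positive constant times $\rho^{-1/2}$.

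Thus $V_1\le V^*-c(\ln\rho)/\rho+O(1/\rho)$ for some $c>0$. This is below $V_\infty$ for large $\rho$.

**Part (ii).** The first bound on $\mu_0$ implies $\mu_0<\theta$. It is also condition (3) for action 0 at the prior, so $J(\mu_0)=\rho\gamma\theta(1-\mu_0)$.

Let $\kappa=\rho(1-\theta)$ and $x=(1-e^{-\rho\theta})/(1-e^{-\rho})$. For $q\in(0,1)$, put $r=xq$ and
$$R(1,1)=r,\qquad R(1,0)=q-r,\qquad R(0,0)=1-q,\qquad Q=R^A\otimes\mu_0.$$
This scenario satisfies (3), with equality for recommendation 1. The slack in the last constraint of (4) is
$$\rho\big[r-\theta q-\gamma\theta(r-\mu_0)\big]-C(r,\mu_0).\tag{13}$$
We show that it is positive at $q=\mu_0/\theta$.

Let $h(z)=(1-e^{-z})/z$, so that $r/\mu_0=h(\rho\theta)/h(\rho)$. The function $h$ is strictly decreasing, while $e^{z/2}h(z)=\sinh(z/2)/(z/2)$ is strictly increasing. Hence
$$\mu_0<r<\mu_0e^{\kappa/2}\le\bar r:=\frac{\mu_0e^\kappa}{1-\mu_0+\mu_0e^\kappa},$$
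where the last inequality is the second bound on $\mu_0$.

At this $q$, (13) is at least $\kappa(r-\mu_0)-C(r,\mu_0)$. As a function of $r$, this expression vanishes at $\mu_0$ and increases strictly up to $\bar r$. So (13) is positive. By continuity, some $q>\mu_0/\theta$ is feasible, and $V_\infty>\mu_0/\theta$.

Finally, let $\gamma=1$ and $\theta>1/2$. The one-issue cutoff belief is
$$\mu_W=\frac{e^{\rho\theta}-1}{e^{\rho\theta}+e^{\rho(1-\theta)}-2}.$$
It exceeds $\theta$ because $(e^{\rho z}-1)/z$ is strictly increasing. Concavification gives $V_1=\mu_0/\mu_W<\mu_0/\theta$. ∎
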